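# Limits of Score-based Generative Modeling: Changing the Forward Process Saves One Logarithm and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a KL error a diffusion model can guarantee with $N$ network evaluations when both the sampler and the forward process may be chosen. The data lie in $\mathbb R^d$ and have bounded second moment. Either their score is $L$-Lipschitz or we sample a variance-$\delta$ perturbation of them, and we write $k=\log L$ or $k=\log(1/\delta)$. We allow every forward process that corrupts coordinates independently, and an oracle that returns any bounded posterior expectation to inverse-polynomial accuracy at *every* input. Up to factors polylogarithmic in $d$ and $k$, the optimal error is: 1) $dk\min\{1,k/N\}$ for the Ornstein–Uhlenbeck process and critically damped Langevin diffusion, when $N\le k\sqrt d$; 2) $d\min\{1,k/N\}$ over all these forward processes, when $N\le\min\{d,\sqrt{dk}\}$. In these ranges no solver or noise model beats first-order convergence. The known $\log^2L$ dependence is optimal for isotropic Gaussian noise. A different forward process removes one factor of $\log L$, and no coordinatewise process removes more.

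## 1 Introduction

Score-based generative modeling (SGM) corrupts data by a forward process, learns posterior expectations of the clean data by regression, and uses them to generate samples. Its cost is the number $N$ of network evaluations. In applications $N$ is usually far below even the square root of the dimension. Two design choices are used to keep it small: the solver and the forward process.

Chen, Lee and Lu [CLL22] showed that SGM with the Ornstein–Uhlenbeck (OU) process depends only logarithmically on smoothness. Their KL discretization error is of order $d^2k^2/N$, where $k$ is essentially $\log L$ or $\log(1/\delta)$. They noted that a KL guarantee remains meaningful when it exceeds one, and that $L$ may be exponentially large. They left open the right dependence on $d$, and whether other forward processes, such as critically damped Langevin diffusion (CLD) [DVK22], give better guarantees.

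Their bound was later improved to $dk^2/N$ [BDDD24, CDG25]. This is still a statement about one solver and one process. A higher-order solver with accurate scores might achieve $1/N^2$, and another kind of noise might reduce the dependence on $d$ or $k$. In this paper we decide which of these improvements are possible.

### 1.1 Background and Our Setting

**General Framework.** Let $P$ be the data distribution. If a forward process is observed in state $y$ at time $t$, the clean sample has likelihood $f(x)=p_{t|0}(y|x)$. A network trained to regress a statistic $g$ on the observation approximates
$$\langle g\rangle_f:=\frac{\mathbb E_P[fg]}{\mathbb E_P[f]}.$$
For the OU process, $x_t|x_0\sim\mathcal N(\alpha_tx_0,\sigma_t^2I_d)$ with $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. The score $\nabla\log p_t$ is affine in the posterior mean, and its derivatives are determined by higher posterior moments.

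**The Choice of Forward Process.** A *query* is a pair $(f,g)$. The test $g:\mathbb R^d\to[0,1]$ is any measurable function. The likelihood is *coordinatewise*:
$$f(x)=\prod_{c=1}^df_c(x_c),\qquad f_c\ge0\text{ bounded and measurable}.$$
This covers OU, CLD, coordinatewise nonlinear diffusions, independent heavy-tailed or jump noise, and masking or uniform noise on a discretization. The process may differ between coordinates and between queries.

We call $f$ *Gaussian* if $f(x)\propto\exp(-\|x-y\|^2/2\sigma^2)$ for some $y$ and $\sigma>0$. The OU process has Gaussian likelihoods. So does CLD with its usual independent Gaussian initial velocity.

**Samplers.** An *$(N,Q)$-sampler* is a randomized algorithm that, whatever answers it receives, submits at most $Q$ queries in at most $N$ adaptive rounds and then outputs a point. Its computation is unrestricted. It is *sequential* if the queries in each round share one likelihood, so that a round is one evaluation of a network with many outputs.

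### 1.2 Related Work

We highlight recent work on query complexity for Gaussian noise. Xun and Price [XP26] proved that $\tilde\Omega(\sqrt d)$ score queries are needed for constant total variation (TV) error, using a random codebook of hidden size. In sufficiently high dimension their bound also contains one factor of $k$. Following the high-accuracy sampler of [CCDR26], matching $\tilde O(\sqrt d)$ upper bounds were obtained in [CCC+26, WZ26]. The lower bounds in those two papers use codebooks of many sizes at once, an idea that we borrow. Kou and Wang [KW26] proved that $\tilde\Omega(d^{1/3})$ parallel rounds are needed for near-isotropic targets, and $\Omega(d)$ for exponentially anisotropic boxes. These lower bounds allow score errors that are small only on average. They do not determine the KL error attainable with few steps.

For masking, Anari, Gao and Rubinstein [AGR24] proved a $\tilde\Omega(d^{1/3})$ round lower bound with exact marginals, and $\tilde O(\sqrt d)$ rounds suffice [ABC+26]. First-order KL bounds for masked diffusion appear in [LC25, LZ25, CCL25]. One of our upper bounds applies this known argument to binary digits; binary encodings of continuous data are also used in [H+25]. Chen and Wang [CW26] compare three forward processes on random codes.

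Our oracle is a conditional version of the statistical query oracle [Kea98]. Our hard problem is related to finding cliques with few rounds of probes [FGN+20], although one posterior query aggregates exponentially many edges.

### 1.3 Our Contributions

Table 1 summarizes the results.

**Table 1.** Optimal worst-case KL error with $N$ evaluations, for polynomially many tests and a sufficiently small inverse-polynomial tolerance. Factors polylogarithmic in $d$ and $k$ are omitted, also from the ranges.

| Forward process | Optimal error | Range of $N$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Gaussian (OU, CLD) | $dk\min\{1,k/N\}$ | $N\le k\sqrt d$ | [BDDD24, CDG25] | Theorem 3 |
| Best coordinatewise | $d\min\{1,k/N\}$ | $N\le\min\{d,\sqrt{dk}\}$ | Theorem 2 | Theorem 1 |

**All coordinatewise processes.** One family of distributions is hard for all these processes at once, even with uniformly accurate answers and polynomially many queries per round. For polynomially smooth data, this also raises the round lower bound from $\tilde\Omega(d^{1/3})$ [KW26] to $\tilde\Omega(\sqrt d)$, with a stronger oracle.

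**An optimal process.** Masking binary digits attains the lower bound for $N\ge k$. For smaller $N$, a single evaluation gives error $O(d\log k)$, which is doubly logarithmic in $L$.

**Gaussian processes.** These lose one further factor of $k$, whatever solver is used.

### 1.4 Notations

We write $\pi$ for the target and $\hat q$ for the output law. The symbols $c,C,\lesssim,\asymp$ refer to positive absolute constants, and a subscript $c$ indexes a coordinate. With $\eta$ the oracle tolerance, put
$$\Lambda:=\log(dkQ/\eta).$$

## 2 Main Results

**Assumption 1.** The oracle is a fixed function $\mathcal O$ with $|\mathcal O(f,g)-\langle g\rangle_f|\le\eta$ for every query with $\mathbb E_Pf>0$. Here $0<\eta\le1/4$.

**Assumption 2.** We have $d\ge2$ and $\mathbb E_P\|x\|^2\le d$, and one of the following holds with $k\ge3\log d$.

- (a) *Early stopping:* $\pi=P*\mathcal N(0,\delta I_d)$ and $k=\log(1/\delta)$.
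- (b) *Smooth data:* $\pi=P$ has an $L$-Lipschitz score and $k=\log L$.

Each theorem holds in both settings.

### 2.1 Lower Bound for All Coordinatewise Processes

**Theorem 1.** For every $(N,Q)$-sampler there are $P$ and $\mathcal O$ satisfying Assumptions 1 and 2, and a set $S$, such that $\pi(S)\ge2/5$ and $\hat q(S)\le e^{-E}$, where
$$E=c\,d\min\Big\{1,\frac{k}{N\Lambda^2}\Big\}-CN\Lambda .$$
In particular, $\mathrm{KL}(\pi\|\hat q)\ge\frac25E-1$.

**Remark.**

- TV error below $1/4$ requires $N\gtrsim\min\{d/\Lambda,\sqrt{dk/\Lambda^3}\}$ rounds.
- The errors need not be adversarial. Suppose a sampler receives the *exact* values plus independent Laplace noise of scale $\eta$. Adding the same noise to an oracle of tolerance $\eta/Q$ changes the density of each transcript by a factor of at most $e$. So Theorem 1, and Theorem 3 below, hold for such samplers too.
- The hard family is discrete (Proposition 5), so the bound also applies to discrete diffusion models.

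### 2.2 Forward Processes that Attain the Bound

**Theorem 2.** Suppose that Assumptions 1 and 2 hold with $\eta\le1/(4N)$. There is a sequential $(N,O(dk))$-sampler with
$$\mathrm{KL}(\pi\|\hat q)\lesssim d\min\Big\{\log k,\frac kN\Big\}+1.$$

The $d\log k$ bound uses one evaluation. Its forward process hides each coordinate in a random list of distractors. That sampler relies on uniform accuracy and is meant to establish tightness rather than to be practical.

### 2.3 Result for Gaussian Forward Processes

**Theorem 3.** For every sequential $(N,Q)$-sampler that uses only Gaussian likelihoods, the conclusion of Theorem 1 holds with
$$E=\frac{c\,dk}{\Lambda^4}\min\Big\{1,\frac kN\Big\}-C(N+k)\Lambda .$$

In the setting of [CLL22] this gives the following.

**Corollary 4.** Let $d\ge2$, $L\ge d^3$ and $0<\epsilon_0\le1/2$, and put $\Lambda_0=\log(dN\log L/\epsilon_0)$. Consider any algorithm that evaluates an OU score estimate $s(x,t)$ at most $N$ times. There are a distribution $P$ satisfying Assumption 2(b) and an estimate with
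$$\sup_{x,\;t>0}\ \sigma_t\|s(x,t)-\nabla\log p_t(x)\|\le\epsilon_0$$
for which
$$\mathrm{KL}(P\|\hat q)\ge\frac{c\,d}{\Lambda_0^4}\min\Big\{\log L,\frac{\log^2L}{N}\Big\}-C(N+\log L)\Lambda_0 .$$

**Discussion on Tightness.** Clipped coordinates of $(x-y)/\sigma$ are valid tests after rescaling, and they give an $L^2$-accurate score when $\eta$ is polynomially small. The samplers of [BDDD24, CDG25] then have error $O(dk^2/N)$ for $N\gtrsim k$. For smaller $N$, outputting $\mathcal N(0,2I_d)$ has error $O(dk)$. When $k$ is polylogarithmic, the range $N\le\tilde O(\sqrt d)$ cannot be extended, by [CCC+26, WZ26].

The dependence on $d$ and $N$ is tight up to powers of $\Lambda$ for every $k$. The separation between the two rows of Table 1 takes effect once $k$ exceeds a fixed power of $\Lambda$, for example when $L=\exp(d^{0.01})$.

## 3 Proof sketches

Complete proofs are in Appendices A and B.

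### 3.1 All coordinatewise processes (Theorem 1)

**The hard distribution.** We group the coordinates into *sites*. Each site has a hidden random codebook, whose words we call *vertices*. A hidden random graph declares pairs of vertices compatible. A sample fills about half of the sites with a clique and the other sites with uniform noise.

Conditioning on a known clique reveals vertices that extend it. Vertices found at the same time are usually incompatible with each other, so a clique of size $M$ should take about $M$ rounds. Each site needs about $M$ bits. Taking $M\approx N$ fits about $dk/N$ sites into the data, and we prove a constant loss per site.

**What a query can see.** A likelihood could try to make the posterior select many compatible vertices jointly. To prevent this, each site mixes codebooks of many sizes. For any fixed likelihood, the logarithm of a vertex's posterior weight is then spread over a long range. Vertices of small weight are numerous, and their edges average out. Removing them leaves a *core* (Lemma 7). We answer queries by sampling from a posterior in which only the edges of the core are enforced.

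**Measuring progress.** Given the history, unexposed edges are less likely than under the prior (Lemma 8). A weighted count of the known cliques then controls the exponential moment of the size of a new core (Lemma 9). A suitable power of this count grows by a polynomial factor per round in expectation (Lemma 10). Success requires it to become exponentially large.

### 3.2 Upper bound (Theorem 2)

We quantize each coordinate to $O(k)$ bits. Revealing the bits in $N$ random batches costs $O(dk/N)$. For a single evaluation we use random binning as in Slepian–Wolf coding [SW73]. We guess the conditional surprisal of each coordinate, at a cost of $O(\log k)$ each, and draw a random list of matching density. The lists then nearly isolate one sample.

### 3.3 Gaussian processes (Theorem 3)

We store independent hard instances at about $k$ separated spatial scales. A Gaussian likelihood fixes the scales coarser than its width and barely depends on the finer ones. A broad Gaussian component in the data makes this true at atypical inputs as well. Each evaluation therefore works on one scale, and the average scale receives about $N/k$ rounds.

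## 4 Conclusion

We have identified the optimal few-step KL error over all samplers and all coordinatewise forward processes, up to powers of $\Lambda$. In the worst case, the choice of process affects only one factor of $\log L$.

Our lower bounds need a positive tolerance. It may be as small as $\exp(-d^{o(1)})$ without changing the exponents, but we do not treat oracles that return exact real numbers. It also remains open to find the right powers of $\Lambda$, and to treat Gaussian noise whose covariance eigenbasis is chosen adaptively.

## Appendix A. Main Proof Ingredients

Both lower bounds follow from a statement about a finite alphabet $\Sigma$ of size $2^b$. Fix positive integers $n,b,R,Q$ and $\eta\in(0,1/4]$, and set
$$B=\lceil(100nbQ/\eta)^3\rceil,\quad\theta=B^{-5},\quad M=\lceil64R\log B\rceil,\quad K=10^5M,\quad s=\Big\lceil\frac{5K\log_2B}{b}\Big\rceil .$$
Let $m\ge1$ satisfy $mMs\le n$. Divide the coordinates of $\Sigma^{mMs}$ into $m$ *copies*, and each copy into $M$ *sites* of $s$ coordinates. A site takes values in $\Omega=\Sigma^s$. Note that $|\Omega|\ge B^{5K}$ and $K\le B$.

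A round *touches* a copy if one of its likelihoods depends on a coordinate of that copy.

**Proposition 5.** Consider a sampler on $\Sigma^{mMs}$ that always submits at most $Q$ queries and produces at most $Rm$ pairs (round, touched copy). There are a law $\mu$ under which the copies are independent, a $[0,1]$-valued oracle for $\mu$ of tolerance $\eta$, and a set $S$, such that
$$\mu(S)\ge0.9,\qquad\hat q(S)\le4e^{-mM/16}.$$

### A.1 The Hard Distribution

For each $r\in\{K+1,\dots,2K\}$, each site has $B^r$ vertices of *class* $r$ and weight $w_v=B^{-r}/K$. The weights at a site sum to one. Each vertex has an independent uniform *position* $x_v\in\Omega$. Each pair of vertices at different sites of the same copy is an edge independently with probability $\theta$.

A *configuration* $a$ contains at most one vertex per site. Define
$$\chi(a)=\prod_{\{u,v\}\subset a\text{ in the same copy}}\theta^{-1}\mathbf 1\{uv\text{ is an edge}\}.$$
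To sample from $\mu$, draw $a$ with probability proportional to $\chi(a)\prod_{v\in a}w_v$. Fill each occupied site with the position of its vertex, and each empty site uniformly.

Let $S$ be the set of points that agree, on the occupied sites, with some configuration $a$ satisfying $\chi(a)>0$ and $|a|\ge mM/4$.

Group a likelihood by sites as $f=\prod_if_i$, and scale each $f_i$ to have mean one on $\Omega$. (Queries with $f\equiv0$ receive the answer $0$ and can be ignored.) For $v$ at site $i$, put $\rho_v=w_vf_i(x_v)$, and let $\rho(a)=\prod_{v\in a}\rho_v$. Let $g(a)$ be the mean of the test when occupied sites are filled as above and each empty site $i$ is drawn with density $f_i$. Then
$$\langle g\rangle_f=\frac{\sum_a\rho(a)\chi(a)g(a)}{\sum_a\rho(a)\chi(a)}.\tag{1}$$

### A.2 Levels and Cores

Given $f$, the *level* $\ell(v)$ of a class-$r$ vertex at site $i$ is $r-\lceil\log_Bf_i(x_v)\rceil$, truncated to $[0,5M+1]$. Thus
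$$\rho_v\le B^{-\ell(v)}/K\ \text{ if }\ell(v)\ge1,\qquad\rho_v\ge B^{-\ell(v)-2}\ \text{ if }1\le\ell(v)\le5M.\tag{2}$$
Call $f$ *regular* if the following hold at every site:

- at most $4B$ vertices have level $0$;
- each level in $\{1,\dots,5M\}$ has total $\rho$-weight at most $2/K$;
- level $5M+1$ has total $\rho$-weight at most $2$.

**Lemma 6.** A fixed $f$ is regular except with probability $7n^2e^{-B/3}$ over the positions.

*Proof.* A sum of independent $[0,1]$-valued variables with mean at most $t$ exceeds $2t$ with probability at most $e^{-t/3}$.

The expected number of level-$0$ vertices at site $i$ is $\mathbb E_x\sum_{r:B^r<Bf_i(x)}B^r\le2B$.

Fix $1\le\ell\le5M$. For each position $x$, at most one class gives level $\ell$. So the expected weight of this level is at most $\mathbb E f_i/K=1/K$, and we apply the tail bound to the variables $BK\rho_v\mathbf 1\{\ell(v)=\ell\}$. The top level has expected weight at most $1$, and there we scale by $B$. A union bound over sites and levels finishes the proof. ∎

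A configuration $T$ within one copy is *closed* if $\ell(v)\le5|T|$ for all $v\in T$. A union of closed subsets of $a$ within a copy is closed, so each copy has a largest one. The *core* $c(a)$ is the union of these over the copies. Define the *reduced posterior*
$$\nu_f(a)\propto\rho(a)\chi(c(a)).$$
It is a product over copies.

**Lemma 7.** Fix the positions, a regular $f$, and a $[0,1]$-valued function $g$ of configurations. Except with probability $e^{-B}$ over the edges, (1) differs from $\mathbb E_{\nu_f}g$ by at most $\eta/4$.

*Proof.* Order the pairs (level, site) with level at least $1$ lexicographically. There are at most $6n^2$ of them. For such a pair $t$, let
$$W_t(a)=\rho(a)\,\chi\big(c(a)\cup\{v\in a:(\ell(v),\mathrm{site}(v))\le t\}\big).$$
Begin the sequence with $\rho(a)\chi(c(a))$. It ends with $\rho(a)\chi(a)$, because level-$0$ vertices always belong to the core.

Let $t=(\ell,i)$, and let $W_-$ be the predecessor of $W_t$. They differ only on configurations $a=a'\cup\{v\}$ in which $v$ has site $i$ and level $\ell$, and $v\notin c(a)$. Given $a'$, the last condition is the same for all such $v$, and it implies $c(a)=c(a')$.

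Let $T$ be the set of vertices in the copy of $v$ that appear inside $\chi$ in $W_-(a')$. All of them have level at most $\ell$. The set $T\cup\{v\}$ is not closed, so $\ell>5(|T|+1)$. The contribution of $a'$ to $\sum_a(W_t-W_-)(a)g(a)$ is $W_-(a')$ times
$$\sum_v\rho_v\,g(a'\cup\{v\})\big(\theta^{-|T|}\mathbf 1\{v\text{ is adjacent to all of }T\}-1\big).\tag{3}$$
The set $T$ does not depend on the edges. The summands are therefore independent and centered. By (2) they are bounded by $B^{-5}$, and by regularity their total variance is at most $2B^{-5}$. Bernstein's inequality shows that (3) exceeds $1/B$ in absolute value with probability at most $2e^{-B^3/5}$.

There are at most $2^{nb}$ configurations. Hence, except with probability $e^{-B}$, this bound holds for all $t$ and $a'$, both for $g$ and for the constant $1$. Each step then changes the numerator and the denominator by at most $B^{-1}\sum_aW_-(a)$, and their ratio by at most $3/B$. The total change is at most $18n^2/B\le\eta/4$. ∎

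### A.3 The Oracle and Its History

First replace each query by a rational-valued one whose exact answer differs by at most $\eta/4$ for every $\mu$. To do this, round $g$ and round each factor $f_c$ to sufficient relative precision. Zeros and constant factors are preserved. Only countably many queries remain.

For each of them, independently draw $B$ samples from $\nu_f$. The *ideal answer* is the sample mean of $g(a)$, rounded down to a multiple of $\eta/4$. The oracle returns the ideal answer if it is within $3\eta/4$ of the exact answer, and returns the exact answer otherwise. For every outcome of the randomness, this is a fixed oracle of tolerance $\eta$.

Fix the sampler's random seed. Ideal answers take at most $5/\eta$ values, so they can lead to at most $Q(5/\eta)^Q$ different queries. This set of *reachable* queries does not depend on the instance. By Hoeffding's inequality, a sample mean errs by more than $\eta/4$ with probability at most $2e^{-B\eta^2/8}$. Together with Lemmas 6 and 7, this shows that the event
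$$\text{all reachable likelihoods are regular, and all reachable queries get their ideal answers}\tag{4}$$
fails with probability at most
$$Q(5/\eta)^Q\big(7n^2e^{-B/3}+e^{-B}+2e^{-B\eta^2/8}\big)\le e^{-n}.$$

Until the end of Lemma 10, we run the sampler with ideal answers. We fix its seed and the positions. We assume that positions within each site are distinct and that all reachable likelihoods are regular. This involves no conditioning on the edges.

We maintain a set of *known* vertices, initially empty, and expose the status of every pair of known vertices. Repeated queries are skipped. A round has two stages.

1. Every vertex that has level $0$ for some likelihood of the round becomes known.
2. The samples of the round are revealed one at a time. After each, the vertices of its core become known.

At the end, the vertices whose positions appear in the output become known, as in stage 1.

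A newly exposed edge is *accidental* unless it lies inside the core just revealed. Each copy has at most $6QBM\le B^2$ known vertices. Nothing is exposed in an untouched copy, since all its vertices have level $5M+1$ and its cores are empty.

**Lemma 8.** Given the history, the graphs of different copies are independent. Every increasing function of the unexposed edges has conditional expectation at most its expectation under the prior. This also holds just after a sample is revealed, if the edges of its core are counted as exposed.

*Proof.* Each query is determined by the earlier history. A sample $a$ contributes the factor
$$\frac{\rho(a)\chi(c(a))}{\sum_{a'}\rho(a')\chi(c(a'))}$$
to the likelihood of the history. This factor is a product over copies. Its numerator involves only exposed edges, and its denominator is increasing in the edges. So the conditional law of the unexposed edges has a decreasing density with respect to their product prior. By Harris's inequality [Har60], an increasing and a decreasing function are nonpositively correlated under a product measure. ∎

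### A.4 The Growth of Known Cliques

Fix one copy. Define
$$\Phi=\sum_{A\text{ a clique of known vertices}}B^{|A|},\qquad\Psi=\Phi^{1/(2\log B)}.$$
The empty clique is included, so initially $\Psi=1$.

**Lemma 9.** Condition on the history at the end of stage 1. For any one sample of the round, its core $T$ in this copy satisfies $\mathbb Ee^{|T|}\le8\Psi^2$.

*Proof.* Put $Z_i(j)=1+\sum\rho_v$, where the sum is over vertices at site $i$ of level greater than $5j$. Then $Z_i(j)\ge1$, and it is nonincreasing in $j$. For a configuration $T$ in the copy, put
$$V(T)=\rho(T)\,\theta^{-\binom{|T|}2}\prod_{i\text{ empty in }T}Z_i(|T|).$$

*Step 1: the weight of a core.* Let $T$ be a closed clique of size $j$. We claim that the configurations with core $T$ have total reduced weight between $V(T)/2$ and $V(T)$.

Their other vertices have level above $5j$, which gives the upper bound. For the lower bound, fill the empty sites independently according to the terms of $Z_i(j)$. The core is larger than $T$ only if, for some $1\le t\le M-j$, at least $t$ added vertices have level at most $5(j+t)$. By regularity this has probability at most
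$$\sum_{t\ge1}\binom Mt\Big(\frac{10t}K\Big)^t\le\sum_{t\ge1}\Big(\frac{10eM}K\Big)^t\le\frac12 .$$

*Step 2: the normalizing constant.* Let $V_0=\sum_AV(A)$, summed over known cliques, and put $\omega(A)=V(A)/V_0$. If $A$ is not closed, it has a vertex $v$ of level above $5|A|$. Then (2) gives $V(A)\le B^{-5}V(A\setminus\{v\})$. There are at most $B^2$ known vertices, so such cliques contribute at most $B^{-3}V_0$. By Step 1, the normalizing constant of the reduced posterior in this copy is at least $V_0/4$.

*Step 3: new vertices.* Write a closed configuration as $A\cup U$, where $A$ is its known part. It can be the core only if $A$ is a clique. Let $j=|A|$ and $u=|U|$. The $h=ju+\binom u2$ pairs that meet $U$ are unexposed. By Lemma 8, they are all edges with probability at most $\theta^h$. Also $V(A\cup U)\le V(A)\rho(U)\theta^{-h}$. Therefore
$$\mathbb P(T=A\cup U)\le\theta^h\min\{1,z\},\qquad z:=4\omega(A)\rho(U)\theta^{-h}.$$

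Suppose $u\ge1$. Level-$0$ vertices are known, so each $v\in U$ has level $5(j+u)-t_v\in[1,5M]$ for an integer $t_v\ge0$. By (2),
$$z^{-1}\le\omega(A)^{-1}\prod_{v\in U}B^{\ell(v)+2-5j}\le\omega(A)^{-1}\prod_{v\in U}B^{7u-t_v}.$$
Put $\alpha=1/\log B$. Using $\min\{1,z\}\le z^{1-\alpha/u}$, we obtain
$$\mathbb P(T=A\cup U)\le4\omega(A)^{1-\alpha}\prod_{v\in U}\rho_ve^{7-t_v/u}.$$
At one site, regularity bounds the sum of $\rho_ve^{7-t_v/u}$ by $(2/K)e^7(u+1)\le4e^7u/K$. There are at most $(eM/u)^u$ choices of sites. Hence
$$\sum_{|U|=u}\mathbb P(T=A\cup U)\le4\omega(A)^{1-\alpha}(4e^8M/K)^u\le4\omega(A)^{1-\alpha}(2e)^{-u}.$$
This bound also holds for $u=0$.

Multiply by $e^{j+u}$ and sum. Since $e^{|A|}=(B^{|A|})^\alpha$ and $\sum_A\omega(A)=1$, Hölder's inequality gives
$$\mathbb Ee^{|T|}\le8\sum_A\omega(A)^{1-\alpha}(B^{|A|})^\alpha\le8\Phi^\alpha=8\Psi^2.\qquad∎$$

**Lemma 10.** Given the preceding history, a round that touches the copy multiplies $\Psi$ by at most $B^2$ in expectation. The same holds for the final exposure.

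*Proof.* Adding an edge $uv$ multiplies $\Phi$ by at most $1+B$, because deleting $u$ maps the new cliques injectively to old ones. It therefore multiplies $\Psi$ by at most $e$.

Let $Y$ count the accidental edges in one stage. At most $B^4$ pairs are exposed. Applying Lemma 8 to the successive exposures gives
$$\mathbb Ee^{2Y}\le\exp(e^2\theta B^4)\le2.$$

In stage 1, adding the new vertices without edges increases $\Phi$ by at most $B^3$, hence by a factor of at most $B^4$. So $\Psi$ is multiplied by at most $e^{2+Y}$, which has mean at most $2e^2$.

In stage 2, let $T_1,T_2,\dots$ be the cores. There are at most $QB$ of them. When the new vertices of $T_i$ are added with only their edges inside $T_i$, every new clique is a subset of $T_i$. This increases $\Phi$ by at most $(1+B)^{|T_i|}\le eB^{|T_i|}$. Taking the accidental edges into account, the values after the stage satisfy
$$\Phi'\le\Big(\Phi+e\sum_iB^{|T_i|}\Big)(1+B)^Y,\qquad\Psi'\le\Big(\Psi+2\sum_ie^{|T_i|/2}\Big)e^Y.$$
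Cauchy–Schwarz and Lemma 9 give $\mathbb E\Psi'\le10QB\Psi$. Finally, $20e^2QB\le B^2$. ∎

**Proof of Proposition 5.** Given the history before a round, the touched copies are determined, and the copies evolve independently during that round. By Lemma 10, the product of $\Psi$ over all copies, divided by $B^2$ for each touch so far, is a supermartingale. Counting the final exposure as one more touch per copy gives
$$\mathbb E\prod\Psi\le B^{2(R+1)m}\le e^{mM/16}.$$
If the output lies in $S$, the copies contain known cliques of total size at least $mM/4$. Then $\prod\Psi\ge e^{mM/8}$. By Markov's inequality this has probability at most $e^{-mM/16}$.

Now add the failure probability of (4) and average over the seed and the positions. With the actual oracle, the probability that positions are distinct and the output lies in $S$ is at most $2e^{-mM/16}$. The positions fail to be distinct with probability at most $4nB^{-K}\le0.01$. So $\hat q(S)\le4e^{-mM/16}$ with probability at least $0.49$ over the instance and the oracle.

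For $f\equiv1$, which is always regular, all cores are empty and $\nu_f$ occupies each site independently with probability $1/2$. Apply Lemma 7 to $g(a)=\mathbf 1\{|a|\ge mM/4\}$. Except with probability $e^{-B}$,
$$\mu(S)\ge1-e^{-mM/8}-\eta/4\ge0.9.$$
Some instance and oracle satisfy both conclusions. ∎

## Appendix B. Proofs for the Main Theorems

### B.1 Common Reductions

**Coordinatewise noise.** Suppose $x'$ is obtained from $x$ by independent random maps of the coordinates. A query $(f,g)$ about $x'$ has the same answer as the query
$$\bar f(x)=\mathbb E[f(x')|x],\qquad\bar g(x)=\mathbb E[f(x')g(x')|x]/\bar f(x)\tag{5}$$
about $x$, with $\bar g=0$ where $\bar f=0$. The likelihood $\bar f$ is coordinatewise. It is Gaussian if $f$ is Gaussian and the map adds isotropic Gaussian noise.

**The two settings.** For the lower bounds we construct $P_0$ with second moment at most $3d/4$ and take $\pi=P_0*\mathcal N(0,\delta I_d)$. In setting (a), $P=P_0$. In setting (b), we put $\delta=L^{-1/3}$ and $P=\pi$, and use (5) to turn queries about $P$ into queries about $P_0$. In both cases $\delta\le1/d$ and $k/3\le\log(1/\delta)\le k$.

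The Hessian identity used in [CLL22] reads
$$\nabla^2\log\pi(y)=\delta^{-2}\,\mathrm{Cov}(x\,|\,x+\sqrt\delta Z=y)-\delta^{-1}I_d,$$
where $x\sim P_0$ and $Z\sim\mathcal N(0,I_d)$. If this covariance has norm at most $d$ for every $y$, then the score is Lipschitz with constant $d/\delta^2\le L$.

**Rounding.** We may assume that $d$ exceeds an absolute constant, since otherwise $E\le0$ for large $C$. Then
$$\mathbb P\big(\|\sqrt\delta Z\|_\infty\ge\delta^{1/4}/4\big)\le2de^{-\sqrt d/32}\le0.05.\tag{6}$$
The KL conclusions follow from $\mathrm{KL}(\pi\|\hat q)\ge\pi(S)\log(1/\hat q(S))-\log2$.

### B.2 Proof of Theorem 1

Let $b=\lfloor\frac14\log_2(1/\delta)\rfloor\asymp k$. Identify $\Sigma$ with $2^b$ equally spaced points spanning $[0,1/2]$. Their spacing is at least $\delta^{1/4}/2$.

In Proposition 5 take $n=d$, $R=N$ and $m=\lfloor d/(Ms)\rfloor$. Then $\log B\asymp\Lambda$, $M\asymp N\Lambda$, and
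$$d/s\gtrsim d\min\{1,k/(N\Lambda^2)\}.$$
If $m=0$, then $d/s<M$, so $E\le0$ and the claim is trivial.

Otherwise $mM\ge d/(2s)$. Apply the proposition to the sampler followed by coordinatewise rounding. Let $P_0$ be $\mu$, padded with zeros, and take the preimage of $S$ under rounding. By (6) this set has $\pi$-mass at least $0.85$. Its $\hat q$-mass is at most $4e^{-d/(32s)}\le e^{-E}$. The covariance condition holds because $P_0$ is supported on $[0,1/2]^d$. ∎

### B.3 Proof of Theorem 2

**Quantization.** In both settings $\pi$ has second moment at most $2d$ and Fisher information $\mathbb E_\pi\|\nabla\log\pi\|^2\le de^k$ (see [CLL22]). Let $x\sim\pi$, $v=e^{-k}/d$ and $y=x+\sqrt vZ$.

Let $z_c$ be $y_c$ rounded to a multiple of $\sqrt v/d$ when $|y_c|\le1/v$, and a special symbol otherwise. Then $z_c$ can be encoded with $b=O(k)$ bits. By (5) we may query the law $\mu$ of $z$.

Given $z$, output independent coordinates with law $\mathcal N(z_c,v)$, or $\mathcal N(0,v^{-2})$ for special and unused symbols. Call this kernel $\kappa$. If we generate $z$ with law $\hat\mu$, the chain rule gives
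$$\mathrm{KL}(\pi\|\hat q)\le\mathrm{KL}(\mu\|\hat\mu)+\mathbb E[-\log\kappa(x|z)]-h(x|z),$$
where $h$ is differential entropy. De Bruijn's identity and the monotonicity of Fisher information give $h(y)-h(x)\le vde^k/2=1/2$. Hence
$$h(x|z)\ge h(x|y)\ge\tfrac d2\log(2\pi ev)-\tfrac12.$$
The expected number of special symbols is at most $3dv^2$, so
$$\mathbb E[-\log\kappa(x|z)]\le\tfrac d2\log(2\pi v)+\tfrac d2(1+1/d)^2+\tfrac92dv^2\log\tfrac1v+dv^2 .$$
Thus $\mathrm{KL}(\pi\|\hat q)\le\mathrm{KL}(\mu\|\hat\mu)+O(1)$. We give two samplers for $\mu$. Each uses the $D=db$ bits of $z$ as its tests.

**Masking bits.** We recall the argument of [LC25, LZ25, CCL25]. Order the bits at random and split them into at most $N$ batches of size at most $\lceil D/N\rceil$. Sample the bits of each batch independently from their marginals given the earlier batches. This takes one likelihood per batch.

Let $H_t$ be the entropy of bit $t+1$ given the first $t$ bits, averaged over the order. It is nonincreasing in $t$ and lies in $[0,\log2]$. With exact answers, the KL error averaged over the order is $\sum_{t<D}(H_{t_-}-H_t)$, where $t_-$ counts the bits before the batch of bit $t+1$. Telescoping bounds this by $(\lceil D/N\rceil-1)\log2$.

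Given an approximate answer $p$, clip it to $[0,1]$ and use the probability $(p+\eta)/(1+2\eta)$. Each bit value then has at least $1/(1+2\eta)$ times its exact probability. By convexity of KL,
$$\mathrm{KL}(\mu\|\hat\mu)\le D/N+2\eta D\lesssim dk/N.$$

**Random lists.** For each coordinate, draw $t_c$ uniformly from $\{1,\dots,5b\}$. Form a list containing each symbol independently with probability $2^{-t_c}$. Let $f$ be the indicator that every coordinate lies in its list. Query all bit marginals and round them to obtain $\hat z$. Output $\hat z$ after replacing each coordinate by a uniform symbol with probability $1/2$.

For $z$ in the support of $\mu$, put
$$u_c(z)=\max\{\mu(z_c|z_{<c}),2^{-b}\},\qquad t_c(z)=\lceil\log_2(8b/u_c(z))\rceil\le5b.$$
Let $\mathcal E_z$ be the event that $t_c=t_c(z)$ and $z_c$ lies in its list, for every $c$. Then $\mathbb P(\mathcal E_z)\ge(80b^2)^{-d}\mu(z)$. Let $\Delta$ count differing coordinates. Given $\hat z$, the output equals $z$ with probability at least $2^{-d-b\Delta(\hat z,z)}$. Jensen's inequality gives
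$$\mathrm{KL}(\mu\|\hat\mu)\le d\log(160b^2)+b\,\mathbb E\Delta(\hat z,z).\tag{7}$$
Here and below, $z\sim\mu$ and the lists are drawn conditionally on $\mathcal E_z$.

Let $z'$ be drawn from $\mu$ restricted to the lists. The normalizing constant is at least $\mu(z)$. A string that differs from $z$ exactly on $I$ lies in the lists with probability at most $\prod_{c\in I}u_c(z)/(8b)$. Hence
$$\mathbb Ee^{\Delta(z',z)}\le\sum_{I}\Big(\frac e{8b}\Big)^{|I|}\sum_z\mu(z_{I^c})\prod_{c\in I}u_c(z)\le\Big(1+\frac{2e}{8b}\Big)^d\le e^{d/b}.$$
For the second inequality, extend the conditional laws arbitrarily off the support and sum out the coordinates of $I$ from last to first. Each contributes a factor of at most $2$.

Thus $\mathbb E\Delta(z',z)\le d/b$. If $\hat z_c\ne z_c$, then $z'_c\ne z_c$ has conditional probability at least $1/2-\eta\ge1/4$. So $\mathbb E\Delta(\hat z,z)\le4d/b$, and (7) is $O(d\log k)$. The better of the two samplers proves the theorem. ∎

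### B.4 Proof of Theorem 3

Put
$$H=100dk/\eta,\qquad\lambda=H^{-8},\qquad J=\Big\lfloor\frac{\log(1/\delta)}{32\log H}\Big\rfloor .$$
Then $\lambda^J\ge\delta^{1/4}$. If $J=0$, then $k\lesssim\Lambda$ and Theorem 1 already gives the claim. Otherwise $k/\Lambda\lesssim J\le k$.

**The distribution.** A *digit point* is a vector $x=\sum_{j=1}^J\lambda^jz^{(j)}$ with $z^{(j)}\in\{0,1\}^d$. We use Proposition 5 with $b=1$, $n=Jd$, $R=\lceil N/J\rceil$ and tolerance $\eta/4$. Place $m_0=\lfloor d/(Ms)\rfloor$ copies in each digit $z^{(j)}$, padded with zeros, so that $m=Jm_0$. Since $s\lesssim R\Lambda^2$,
$$\frac{Jd}s\gtrsim\frac{dk}{\Lambda^4}\min\Big\{1,\frac kN\Big\}.\tag{8}$$
If $m_0=0$, the left side is below $JM\lesssim(N+k)\Lambda$ and the claim is trivial. Otherwise $mM\ge Jd/(2s)$. We regard $\mu$ as a law on digit points and take
$$P_0=\tfrac12\mu+\tfrac12\mathcal N(0,I_d).$$

**One evaluation sees one digit.** For a Gaussian likelihood with parameters $(y,\sigma)$, put $y'=y/(1+\sigma^2)$ and $\tau^2=\sigma^2/(1+\sigma^2)$. The posterior is proportional to
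$$\mathcal N(y',\tau^2I_d)+F\mu,\qquad F(x)=\tau^{-d}\exp\Big(-\frac{\|x-y'\|^2}{2\tau^2}+\frac{\|x\|^2}2\Big).\tag{9}$$
Call a digit point *relevant* if $F(x)\ge1/H$. This notion does not depend on $\mu$. The other digit points have total posterior mass at most $1/H$.

A relevant point satisfies $\|x-y'\|^2\le\tau^2(2d\log(1/\tau)+d+2\log H)$. The right side increases with $\tau\in(0,1]$, so
$$\|x-y'\|\le H\max\{\tau,\sqrt\delta\}.$$

Let $j$ be the smallest index in $\{1,\dots,J\}$ with $\tau>\lambda^{j+1/4}$, or $J$ if there is none. Suppose that a relevant point exists.

If $j\ge2$, then $\tau\le\lambda^{j-3/4}$, so any two relevant points are within distance $2\lambda^{j-1}/H$. Points that differ in one of their first $j-1$ digits are at least $\lambda^{j-1}/2$ apart. Thus all relevant points have the same first $j-1$ digits. Call this prefix $z^*$; it is empty if $j=1$.

Let $x$ have prefix $z^*$, and let $\tilde x$ be its truncation to $j$ digits. If $j=J$, then $\tilde x=x$. If $j<J$, both points are within $\tau H+2\sqrt d\lambda^j$ of $y'$, and $\|x-\tilde x\|\le2\sqrt d\lambda^{j+1}$. Since $\tau>\lambda^{j+1/4}$,
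$$|\log F(x)-\log F(\tilde x)|\le2\sqrt d\lambda^{3/4}\big(H+2\sqrt d\lambda^{-1/4}\big)+2d\lambda^2\le1/H.$$

With the prefix fixed, $F(\tilde x)$ is a coordinatewise function $f'$ of $z^{(j)}$ alone. Let $g'$ be $g$ evaluated after overwriting the first $j-1$ digits by $z^*$. The digits are independent under $\mu$. So the posterior mean of $g$, given that $x$ is a digit point with prefix $z^*$, is within $3/H$ of $\langle g'\rangle_{f'}$ under $\mu$. If no relevant point exists, take $f'\equiv1$ and $g'\equiv0$.

**The oracle.** Let $\beta$ be the posterior mass of the Gaussian component, rounded down to a multiple of $\eta/4$. Given an oracle $\mathcal O'$ for $\mu$ of tolerance $\eta/4$, define
$$\mathcal O(f,g)=\beta\,\mathbb E_{\mathcal N(y',\tau^2I_d)}g+(1-\beta)\,\mathcal O'(f',g').$$
Its error is at most $\eta/2+4/H\le\eta$ at every Gaussian query. On other queries, let it be exact.

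We simulate the given sampler using $\mathcal O'$, guessing $\beta$ uniformly among its at most $5/\eta$ values in each round. We round the output coordinatewise to a digit point. This simulation does not depend on $\mu$, and it makes at most $Nm_0\le Rm$ touches. Proposition 5 therefore supplies $\mu$, $\mathcal O'$ and $S$.

For every seed of the original sampler, all guesses are right with probability at least $(\eta/5)^N$. So its rounded output lies in $S$ with probability at most $4(5/\eta)^Ne^{-mM/16}$. By (8) this is at most $e^{-E}$. Distinct coordinate values of digit points differ by at least $\lambda^J/2\ge\delta^{1/4}/2$. By (6), the preimage of $S$ has $\pi$-mass at least $0.85/2\ge2/5$.

**Smoothness.** Suppose $\sigma^2\ge\delta$, and put $r=\|x-y'\|/\tau$. Then $\tau^2\ge\delta/2$, and (9) gives $F(x)\le e^{dk-r^2/2}$ on digit points. Since $r^2e^{-r^2/4}\le2$, the posterior satisfies
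$$\mathbb E\big[r^2\,\mathbf 1\{x\text{ is a digit point},\ r>r_0\}\big]\le2e^{dk-r_0^2/4}.\tag{10}$$
Take $\sigma^2=\delta$ and $r_0^2=4dk$. The posterior covariance then has norm at most $\delta(d+4dk+2)\le d$, as required in Section B.1. ∎

### B.5 Proof of Corollary 4

Take $\delta=L^{-1/3}$ and $P=P_0*\mathcal N(0,\delta I_d)$. For a score evaluation at $(x,t)$, put $y=x/\alpha_t$ and $\sigma^2=\delta+\sigma_t^2/\alpha_t^2$. By Tweedie's formula,
$$\nabla\log p_t(x)=\frac{\mathbb E[X\,|\,X+\sigma Z=y]-y}{\alpha_t\sigma^2},\qquad X\sim P_0.$$
Since $\sigma_t\le\alpha_t\sigma$, it suffices to estimate this posterior mean within $\sigma\epsilon_0$.

Let $r_0=2\sqrt{dk+\log(4/\epsilon_0)}$ and $\eta=\epsilon_0/(4r_0\sqrt d)$. Suppose first that $J\ge1$ in Section B.4. Use as tests the $d$ coordinates of $(X-y')/\tau$, clipped to $[-r_0,r_0]$ and rescaled to $[0,1]$. The oracle error contributes at most $\tau\epsilon_0/2$ to the estimated mean. Clipping does not change the mean of the Gaussian component in (9), by symmetry. By (10), it contributes at most $\tau\epsilon_0/2$ on digit points. As $\tau\le\sigma$, the answers define an estimate $s$ of the required accuracy. The algorithm becomes a sequential Gaussian $(N,Nd)$-sampler with $\Lambda\asymp\Lambda_0$, and Section B.4 gives the bound.

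If $J=0$, then $k\lesssim\Lambda_0$. Use the distribution of Section B.2, which is supported on $[0,1/2]^d$. Take the coordinates as tests, with tolerance $\epsilon_0\sqrt{\delta/d}/4$. The posterior mean is then accurate within $\sigma\epsilon_0$, and again $\Lambda\asymp\Lambda_0$. In this range the bound of Theorem 1 implies the stated one. ∎
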